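# A short proof of piecewise smoothness for Lagrangian-dual functions and their Moreau–Yosida regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meng, Zhao, Goh, and de Souza studied the dual function $\varphi$ obtained by relaxing the linear equations of a $C^2$ convex program, and the gradient $g$ of its Moreau–Yosida regularization. We give a short proof that, for proper $\varphi$, the function $\varphi$ is piecewise $C^2$ and $g$ is piecewise $C^1$, hence semismooth, in each of their three settings: affine data; a nondegenerate linear objective with constraints having positive definite Hessians; and an objective with positive definite Hessian. In the last two settings we assume, as they do, that the active constraint gradients are linearly independent. There we also require the supremum defining $\varphi$ to be attained for at least one value of the dual variable, and the assertion on $\varphi$ concerns the interior of its domain. Examples show that the published statements for the second setting are false without these two restrictions. The proof handles $\varphi$ and its regularization by one argument, consisting of a growth inequality and one use of the implicit function theorem.

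**Key words.** Lagrangian dual, Moreau–Yosida regularization, augmented Lagrangian, piecewise $C^k$ functions, semismoothness

**AMS subject classifications.** 90C25, 90C31, 52A41

## 1. Introduction

We are concerned with the convex program

$$\min\ f(x)\quad\text{s.t.}\quad Ax=a,\qquad f_i(x)\le 0,\quad i\in\hat I=\{1,\dots,\theta\},\tag{1}$$

where $A\in\mathbb R^{m\times n}$ and $f,f_i$ are convex $C^2$ functions on $\mathbb R^n$. Put $\mathcal F=\{x: f_i(x)\le0,\ i\in\hat I\}$. Relaxing the equations gives the Lagrangian-dual function

$$\varphi(v)=\sup_{x\in\mathcal F}\ell_v(x),\qquad \ell_v(x):=v^T(Ax-a)-f(x).\tag{2}$$

For a symmetric positive definite matrix $M$, with $\|v\|_M^2=v^TMv$, its Moreau–Yosida regularization is

$$\eta(v)=\min_{w\in\mathbb R^m}\Big\{\varphi(w)+\tfrac12\|w-v\|_M^2\Big\}.\tag{3}$$

Semismoothness of $g=\nabla\eta$ is a key hypothesis in the superlinear convergence theory of Newton-type methods for minimizing $\eta$ [5, 14].

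Mifflin, Qi, and Sun [11] proved that the regularization of a piecewise $C^2$ convex function has a piecewise $C^1$ gradient under an affine independence preserving constraint qualification (AIPCQ). Meng, Zhao, Goh, and de Souza [10] applied this theorem to (2). Their main results, Propositions 3, 4, 5, and 9 of [10], state that $\varphi$ is piecewise $C^2$ and $g$ is piecewise $C^1$ in the three settings listed in the abstract. For a linear objective, their proof passes to the support function of $\mathcal F$ and inverts a Karush–Kuhn–Tucker (KKT) map on an enlargement of each facet. It then compares the gradients of the pieces, verifies the AIPCQ, and invokes [11]. The construction is modified and repeated for a nonlinear objective. Meng [9] later studied the piecewise $C^2$ property of $\eta$ for such problems; we have not been able to compare our argument with the text of that paper.

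Our proof needs neither the AIPCQ nor any theorem on the regularization of piecewise smooth functions. We formulate one hypothesis, Assumption B below, that covers both nonaffine settings and survives the substitution

$$f\ \longmapsto\ \hat f:=f+\tfrac12\|A\cdot-\,a\|_{M^{-1}}^2.\tag{4}$$

This substitution turns $\varphi$ into $\eta$. The assertion on $g$ is therefore an instance of the assertion on dual functions, and only the latter has to be proved.

The ingredients are classical. The link between (3) and (4) is Rockafellar's [18]; see [8] for a recent account. Applying the implicit function theorem to the KKT equations of an active set goes back at least to Fiacco [3], and is also the device of [10]. Changes of active set were analyzed by Robinson [16], Kojima [7], Jittorntrum [6], and Ralph and Dempe [15]; see the survey [13]. Combined with [18], that sensitivity theory offers another route to the local statements, but it rests on stability theorems for general nonlinear programs. We use none of those theorems. In the convex setting a single growth inequality gives the existence, uniqueness, and continuity of maximizers, and the finitely many global pieces required in [10] follow directly.

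Propositions 4 and 5 of [10] cannot be proved exactly as printed, because they are false when $\mathcal F$ is allowed to be unbounded. In the nonaffine case we assume that the supremum in (2) is attained for some $v$, which the proof in [10] uses tacitly. We also exclude the boundary of $\operatorname{dom}\varphi$ from the assertion on $\varphi$. Examples 1–3 show that neither change can be omitted. Propositions 3 and 9 of [10], and the affine case of Proposition 5, are obtained with no change. In the other direction, our result on $g$ does not require $\varphi$ to be finite everywhere.

Section 2 fixes the definitions and assumptions. Section 3 treats $\varphi$, and section 4 deduces the result for $g$. Section 5 contains closing remarks.

## 2. Preliminaries

**Definition 1.** A continuous map $\psi:D\to\mathbb R^l$, where $D\subseteq\mathbb R^m$, is *piecewise $C^k$ on $D$* if $D$ is the union of finitely many sets $D_j$, closed relative to $D$, and on each $D_j$ the map $\psi$ agrees with a $C^k$ map defined on an open set containing $D_j$. It is *piecewise affine* if these maps can be chosen affine.

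For closed $D$, and in particular for $D=\mathbb R^m$, this is Definition 1 of [10].

The first assumption below is in force throughout. It makes $\varphi$ a closed proper convex function. The other two are used only for nonaffine data. We write $H\succ0$ when $H$ is positive definite.

**Assumption A.** The functions $f,f_i$ are convex and $C^2$ on $\mathbb R^n$, and $\mathcal F$ and $\operatorname{dom}\varphi$ are nonempty.

**Assumption B.** At every $x\in\mathcal F$ the gradients of the active constraints are linearly independent, and at least one of the following holds:

(a) $\nabla^2f(x)\succ0$;

(b) $\nabla f(x)\notin\operatorname{range}A^T$, and $\nabla^2f_i(x)\succ0$ for all $i\in\hat I$.

**Assumption C.** The set $V$ of those $v$ for which the supremum in (2) is attained is nonempty.

Besides calculus, we use the following standard facts.

**(F1)** The minimizer $p(v)$ in (3) is unique and is characterized by $M(v-p(v))\in\partial\varphi(p(v))$. The gradient $g(v)=M(v-p(v))$ is continuous [12].

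**(F2)** A point $x\in\mathcal F$ maximizes $\ell_v$ over $\mathcal F$ if there is a multiplier $\lambda\in\mathbb R^\theta$ with

$$A^Tv-\nabla f(x)=\sum_{i\in\hat I}\lambda_i\nabla f_i(x),\qquad\lambda_i\ge0,\qquad\lambda_if_i(x)=0\quad(i\in\hat I).\tag{5}$$

The converse holds if all $f_i$ are affine, or if the active gradients at $x$ are linearly independent. In the latter case $\lambda$ is unique.

**(F3)** A nonempty polyhedron is the sum of the convex hull of finitely many points and a cone [17, Theorem 19.1]. A quadratic function that is bounded above on a nonempty polyhedron attains its supremum there [4].

**(F4)** A piecewise $C^1$ map on an open set is semismooth [2, Proposition 7.4.6], and a semismooth map is directionally differentiable [14].

## 3. Piecewise smoothness of the dual function

The affine case is classical and takes a few lines.

**Proposition 1.** *If $f$ and all $f_i$ are affine, then $\operatorname{dom}\varphi$ is closed and $\varphi$ is piecewise affine on it.*

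*Proof.* Write $\mathcal F=\operatorname{conv}\{x_1,\dots,x_q\}+C$ with $C$ a cone. If $\varphi(v)<\infty$, then $\ell_v$ does not increase along any direction of $C$, so $\varphi(v)=\max_j\ell_v(x_j)$. Hence $\operatorname{dom}\varphi$ is the union of the closed sets $D_j=\{v:\varphi(v)\le\ell_v(x_j)\}$, and on $D_j$ the function $\varphi$ equals the affine function $v\mapsto\ell_v(x_j)$. ∎

The nonaffine case rests on the next inequality.

**Lemma 1.** *Let Assumption B hold, and let $x_0$ maximize $\ell_{v_0}$ over $\mathcal F$, with multiplier $\lambda$. Then*

$$H:=\nabla^2f(x_0)+\sum_i\lambda_i\nabla^2f_i(x_0)\succ0,$$

*and there is $\kappa>0$ such that*

$$\ell_{v_0}(x)\le\ell_{v_0}(x_0)-\kappa\min\{\|x-x_0\|,\|x-x_0\|^2\}\qquad\forall\,x\in\mathcal F.\tag{6}$$

*Proof.* All terms of $H$ are positive semidefinite. In case (a) the first is positive definite. In case (b) the left side of the first equation in (5) is nonzero, so some $\lambda_i>0$. In either case $H\succ0$.

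The concave function $L=\ell_{v_0}-\sum_i\lambda_if_i$ has $\nabla L(x_0)=0$ and $\nabla^2L(x_0)=-H$. Write $s=\|x-x_0\|$. By Taylor's formula there are $\alpha>0$ and $\delta\in(0,1]$ such that $L(x_0)-L(x)\ge\alpha s^2$ for $s\le\delta$. Concavity then gives $L(x_0)-L(x)\ge\alpha\delta s$ for $s\ge\delta$. Since $\ell_{v_0}\le L$ on $\mathcal F$, with equality at $x_0$, inequality (6) holds with $\kappa=\alpha\delta$. ∎

**Lemma 2.** *Under Assumptions B and C, $V=\operatorname{int}\operatorname{dom}\varphi$. For $v\in V$, the maximizer $x(v)$ and its multiplier $\lambda(v)$ are unique and depend continuously on $v$.*

*Proof.* Take $v_0\in V$, and let $x_0$, $\kappa$, and $s$ be as above. If $\varepsilon:=\|A^T(v-v_0)\|/\kappa<1$, then (6) gives

$$\ell_v(x)-\ell_v(x_0)\le\kappa s\,(\varepsilon-\min\{1,s\})<0\qquad\text{for all }x\in\mathcal F\text{ with }s>\varepsilon.$$

So $\ell_v$ has a maximizer over $\mathcal F$, and every maximizer lies within $\varepsilon$ of $x_0$. Thus $V$ is open, the maximizer is unique (take $v=v_0$), and $x(\cdot)$ is continuous.

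For $v$ near $v_0$, only constraints active at $x_0$ can be active at $x(v)$, and their gradients remain independent. Hence (5) determines $\lambda(v)$ through a linear system of full column rank with continuous coefficients. So $\lambda(\cdot)$ is continuous.

Being open, $V$ lies in $\operatorname{int}\operatorname{dom}\varphi$. Conversely, any $v\in\operatorname{int}\operatorname{dom}\varphi$ can be written as $(1-\tau)v_0+\tau v_1$ with $v_1\in\operatorname{dom}\varphi$ and $0<\tau<1$. Then $\ell_v\le(1-\tau)\ell_{v_0}+\tau\varphi(v_1)$ on $\mathcal F$. By (6), $\ell_v$ has bounded superlevel sets in $\mathcal F$, so $v\in V$. ∎

**Proposition 2.** *Under Assumptions B and C, the maximizer $x(\cdot)$ is piecewise $C^1$ and $\varphi$ is piecewise $C^2$ on $\operatorname{int}\operatorname{dom}\varphi$.*

*Proof.* For $J\subseteq\hat I$ let

$$D_J=\{v\in V:\ f_i(x(v))=0\ \ (i\in J),\quad\lambda_i(v)=0\ \ (i\notin J)\}.$$

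These sets cover $V$ by (5), and they are closed in $V$ by Lemma 2. Fix $J$ and put

$$\Lambda(x,\mu,v)=\ell_v(x)-\sum_{i\in J}\mu_if_i(x).$$

For $v\in D_J$, the pair $(x(v),\lambda_J(v))$ is a critical point of $\Lambda(\cdot,\cdot,v)$, with critical value $\varphi(v)$. At any $v_0\in D_J$, the Hessian in $(x,\mu)$ at this point is

$$-\begin{pmatrix}H&G\\G^T&0\end{pmatrix},$$

where $H\succ0$ by Lemma 1 and $G$ has the independent columns $\nabla f_i(x(v_0))$, $i\in J$. This matrix is nonsingular: $Hd+G\nu=0$ and $G^Td=0$ imply $d^THd=0$, hence $d=0$ and $\nu=0$.

The implicit function theorem gives a locally unique $C^1$ branch of critical points $(\xi(v),\mu(v))$ on an open neighborhood $N$ of $v_0$. By Lemma 2, after shrinking $N$, this branch equals $(x(v),\lambda_J(v))$ on $D_J\cap N$. The critical value $\psi(v)=\Lambda(\xi(v),\mu(v),v)$ therefore equals $\varphi(v)$ on $D_J\cap N$. Since the derivatives of $\Lambda$ in $x$ and $\mu$ vanish along the branch, $\nabla\psi=A\xi-a$. Thus $\psi\in C^2(N)$.

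Finally, cover $D_J$ by such neighborhoods $N_\beta$, with functions $\xi_\beta$ and $\psi_\beta$. Take a smooth partition of unity $\{\rho_\beta\}$ on their union, subordinate to this cover. Then $\sum_\beta\rho_\beta\xi_\beta$ is $C^1$ and $\sum_\beta\rho_\beta\psi_\beta$ is $C^2$ on that union, and on $D_J$ they agree with $x(\cdot)$ and $\varphi$. ∎

Proposition 4 of [10] asserts piecewise smoothness on all of $\operatorname{dom}\varphi$ and does not assume attainment. The next two examples satisfy its hypotheses and violate its conclusion. The first shows that boundary points must be excluded.

**Example 1.** Let $f(x)=x_2$, $A=(1\ \ 0)$, $a=0$, and $f_1(x)=e^{-x_1}+e^{-x_2}-1$. Assumptions A, B, and C hold. With $r=-v$ and $\sigma=e^{-x_1}$,

$$\varphi(v)=\sup_{0<\sigma<1}\{r\log\sigma+\log(1-\sigma)\}.$$

So $\operatorname{dom}\varphi=(-\infty,0]$, $\varphi(0)=0$, and $\varphi(v)=r\log r-(1+r)\log(1+r)$ for $v<0$. Hence $\varphi(v)/v\to\infty$ as $v\uparrow0$. If finitely many closed pieces covered $(-\infty,0)$, one of them would contain a sequence $v_j\uparrow0$, and hence also $0$. Then $\varphi(v_j)/v_j$ would have a finite limit, a contradiction.

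The second shows that Assumption C is needed even when $\varphi$ is finite everywhere.

**Example 2.** Write $x=(y,z,t)\in\mathbb R^3$, and let $f(x)=z$, $A=(1\ \ 0\ \ 0)$, and $a=0$. Let $K(y,t)$ be smooth, convex, and nonincreasing in $t$, with limit $k(y)$ as $t\to\infty$. Suppose that $k$ is finite and $k(y)/|y|\to\infty$ as $|y|\to\infty$. Take the single constraint

$$f_1(x)=K(y,t)-z+\sqrt{1+\|x\|^2}-t.$$

Then $\nabla^2f_1\succ0$ and $\partial f_1/\partial t<0$ everywhere, so Assumption B holds. As $t\to\infty$, the function $f_1$ decreases strictly to $k(y)-z$. Hence $(y,z,t)\in\mathcal F$ for some $t$ if and only if $z>k(y)$. It follows that

$$\varphi(v)=\sup_y\{vy-k(y)\}=k^*(v)<\infty\qquad\forall\,v\in\mathbb R,\tag{7}$$

and that the supremum in (2) is never attained.

For $K(y,t)=y^4/4$ we get $\varphi(v)=\frac34|v|^{4/3}$. A $C^2$ function agreeing with $\varphi$ along a sequence $0\ne v_j\to0$ would have value and derivative zero at $0$. This would force $\varphi(v_j)=O(v_j^2)$, which is false. So $\varphi$ is not piecewise $C^2$.

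## 4. Semismoothness of the gradient of the regularization

Let $\hat\ell_v(x)=\ell_v(x)-\frac12\|Ax-a\|_{M^{-1}}^2$ be the function in (2) formed with the objective $\hat f$ of (4). For all $v$, $v_0$, and $x$, completing the square gives

$$\hat\ell_v(x)=\ell_{v_0}(x)+(v-v_0)^T(Ax-a)-\tfrac12\|Ax-a\|_{M^{-1}}^2\le\ell_{v_0}(x)+\tfrac12\|v-v_0\|_M^2.\tag{8}$$

The next lemma is Rockafellar's identity [18] in the form we need.

**Lemma 3.** *If $x$ maximizes $\hat\ell_v$ over $\mathcal F$, then $\eta(v)=\hat\ell_v(x)$ and $g(v)=Ax-a$.*

*Proof.* Put $r=Ax-a$ and $w=v-M^{-1}r$. The concave functions $\ell_w$ and $\hat\ell_v$ have the same gradient at $x$, so $x$ also maximizes $\ell_w$ over the convex set $\mathcal F$. Therefore

$$\varphi(w')\ge\ell_{w'}(x)=\varphi(w)+r^T(w'-w)\qquad\forall\,w'.$$

That is, $M(v-w)=r\in\partial\varphi(w)$. By (F1), $p(v)=w$, $g(v)=r$, and $\eta(v)=\ell_w(x)+\frac12\|r\|_{M^{-1}}^2=\hat\ell_v(x)$. ∎

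We can now prove the main result.

**Proposition 3.** *Let Assumption A hold.*

(i) *If $f$ and all $f_i$ are affine, then $g$ is piecewise affine on $\mathbb R^m$.*

(ii) *If Assumptions B and C hold, then $\eta$ is piecewise $C^2$ and $g$ is piecewise $C^1$ on $\mathbb R^m$.*

*In both cases $g$ is semismooth on $\mathbb R^m$.*

*Proof.* (i) By (8) with $v_0\in\operatorname{dom}\varphi$, each quadratic $\hat\ell_v$ is bounded above on $\mathcal F$. By (F3) it has a maximizer there. For $J\subseteq\hat I$, let $\Gamma_J$ be the set of pairs $(v,Ax-a)$ such that

$$x\in\mathcal F,\qquad f_i(x)=0\ \ (i\in J),\qquad\nabla\hat\ell_v(x)\in\Big\{\sum_{i\in J}\lambda_i\nabla f_i:\lambda_i\ge0\Big\}.$$

By (F2) applied to $\hat f$, and by Lemma 3, the graph of $g$ is the union of the sets $\Gamma_J$. Each $\Gamma_J$ is convex, because the $\nabla f_i$ are constant and $\nabla\hat\ell_v(x)$ is affine in $(v,x)$. Thus $g$ preserves convex combinations on the projection of $\Gamma_J$ to the $v$-space. It therefore agrees with an affine map on that projection and, by continuity, on its closure.

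(ii) Replacing $f$ by $\hat f$ adds a positive semidefinite matrix to $\nabla^2f$ and a vector in $\operatorname{range}A^T$ to $\nabla f$. So Assumption B is preserved. By (8) with $v_0\in V$, together with (6), every $\hat\ell_v$ has bounded superlevel sets in $\mathcal F$. Hence it has a maximizer $\hat x(v)$. By Lemma 3, the dual function for $\hat f$ is $\eta$, and $g=A\hat x-a$. Proposition 2, applied to $\hat f$, now gives the assertion.

Semismoothness follows from (F4). ∎

**Remark 1.** The main results of [10] are recovered as follows.

- Propositions 1 and 3(i) give [10, Proposition 3] and the affine case of [10, Proposition 5].
- The hypotheses of [10, Proposition 9] give Assumption B with (a). They also make $\mathcal F$ compact, so $V=\mathbb R^m$. Propositions 2 and 3(ii) give that result in full.
- In [10, Proposition 4] and the nonaffine case of [10, Proposition 5], $f(x)=c^Tx$ with $c\notin\operatorname{range}A^T$, and the hypotheses give Assumption B with (b). Under Assumption C, Propositions 2 and 3(ii) give the first result on $\operatorname{int}\operatorname{dom}\varphi$ and the second as stated. If also $\operatorname{dom}\varphi=\mathbb R^m$, which is Assumption 4 of [10], both conclusions are exactly the printed ones.

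**Remark 2.** For $f(x)=c^Tx$, Assumption C follows from Assumption 5 of [10]. That assumption places some $A^Tv-c$ in the relative interior of the domain of the support function of $\mathcal F$, and at such a point a maximizer exists [17, Theorem 23.4 and Corollary 23.5.3]. Remark 6 of [10] asserts that Assumption 4 implies Assumption 5, and step (i) of the proof of [10, Proposition 4] relies on the existence of maximizers. Example 2 shows that the implication is false.

The last example shows that without Assumption C even semismoothness can fail. Its geometrically accumulating corners follow the idea of Shapiro's directionally nondifferentiable metric projection [19]; see also [1].

**Example 3** (Example 2 continued). Take $M=1$ and

$$K(y,t)=\tfrac12y^2+\sum_{i\ge1}2^{-i}\sqrt{(y-2^{-i})^2+e^{-2t}}.$$

Each square root is convex, being the Euclidean norm of a pair of nonnegative convex functions. The roots are bounded translates of one smooth function, so the series and all its derivatives converge locally uniformly. Thus $K$ is admissible in Example 2, with

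$$k(y)=\tfrac12y^2+\sum_{i\ge1}2^{-i}|y-2^{-i}|,$$

and every hypothesis of [10, Proposition 5] holds.

By (F1) and (7), $g(v)=y$ if and only if $v-y\in\partial k(y)$. Adding subgradients term by term gives $-1\in\partial k(0)$ and, for $j\ge1$,

$$\partial k(2^{-j})\supseteq2^{-j}+\sum_{i>j}2^{-i}-\sum_{i<j}2^{-i}+[-2^{-j},2^{-j}]=-1+[3\cdot2^{-j},\,5\cdot2^{-j}].$$

Hence

$$g(-1)=0,\qquad g(-1+4\cdot2^{-j})=g(-1+6\cdot2^{-j})=2^{-j}.$$

The difference quotients of $g$ at $-1$ take both values $1/4$ and $1/6$ along steps decreasing to zero. So $g$ has no right derivative at $-1$. By (F4), it is neither semismooth nor piecewise $C^1$.

## 5. Conclusion

The dual function and its Moreau–Yosida regularization are dual functions of two programs that satisfy the same hypotheses, so one argument gives the piecewise smoothness of both. This proves the main results of [10] as printed for affine data and for bounded $\mathcal F$. For nonaffine data and unbounded $\mathcal F$, it proves them under an attainment hypothesis, with the assertion on $\varphi$ restricted to the interior of its domain. The examples show that both restrictions are needed. We have not treated the results of [10] on conjugates and epigraphs, or the question raised there about a linear objective with a mixture of affine and strictly convex constraints.
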